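\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\textbf{Online multi-group learning against adaptive adversaries\\ with a near-optimal number of oracle calls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
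We study how many calls to an optimization oracle are needed for online multi-group learning with $\sigma$-smooth contexts. For group and hypothesis classes of VC dimension $d$, Deng, Hsu, and Liu (2024) obtained regret $O(\sqrt{dT\log T/\sigma})$ on every group, using at least $T^2$ calls over $T$ rounds. For every budget $K$, we give an algorithm that makes at most $K$ calls and has regret $O\bigl(\sqrt{dT}\,\sigma^{-1/4}+T\log^3T\sqrt{d/(\sigma K)}\bigr)$ on all groups at once. Thus $T$ calls recover their rate up to logarithmic factors. The adversary may be fully adaptive and may even see the learner's past coins and oracle answers. Against such an adversary, we show that the dependence on $T$ and $K$ is optimal up to logarithmic factors. Against an adversary that sees only predictions, it remains optimal for $K\le\sqrt T$, and regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{2/3})$ calls.
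\end{abstract}

\section{Introduction}

In online multi-group learning \cite{BL20}, a learner predicts labels for a stream of contexts and is judged separately on each member of a family $\cG$ of overlapping groups. On the rounds that fall in a group, it must do nearly as well as the hypothesis in a class $\cH$ that is best for that group. When groups describe subpopulations through combinations of many attributes, neither $\cG$ nor $\cH$ can be listed. The learner then has to search them with an optimization oracle.

Deng, Hsu, and Liu \cite{DHL24} showed that an oracle is enough when contexts are smoothed. Their algorithm makes at least $T$ calls in each of the $T$ rounds, and each call amounts to training a model on the whole history. Without groups, one call per round suffices \cite{BDGR22,HHSY22}.

The extra calls have a clear source. Without groups, the learner can draw one hypothesis from a suitable distribution and follow it. With groups, it draws a pair $(g,h)$, and the pair gives no advice unless $g$ contains the current context. If the distribution is spread over $\sqrt T$ disjoint groups, it takes about $\sqrt T$ draws to get any advice. One would like to reuse old draws, but an adaptive adversary can learn about them and aim its contexts and labels at their sampling error. We show how to reuse oracle answers safely, and we determine how regret depends on their number.

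\subsection{Summary of Results}

We use the setting and the $\alpha$-approximate oracle of the main theorem of \cite[Theorem 4.1]{DHL24}. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

\begin{enumerate}
\item \textbf{An algorithm for every oracle budget (Theorem \ref{thm:main}).} With at most $K$ calls in total, the expected regret of the worst group is
\[
O\left(\frac{\sqrt{dT}}{\sigma^{1/4}}+T\log^3T\sqrt{\frac{d}{\sigma K}}+\alpha T\right).
\]
In particular, the bound $O(\sqrt{dT\log T/\sigma}+\alpha T)$ of \cite{DHL24} is attained with $O(\log^5T)$ calls in each round. The guarantee holds against a \emph{white-box} adversary, which sees all of the learner's past computation.

\item \textbf{Lower bounds (Theorem \ref{thm:lower}).} Let $\sigma=1$ and $d=\Theta(\log T)$, and let the oracle be exact. Against a white-box adversary, the best regret with $K$ calls is $\tilde\Theta(\sqrt T+T/\sqrt K)$. An adversary that sees only predictions can force regret $\tilde\Omega(\min\{T/\sqrt K,(T/K)^{3/2}\})$.
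\end{enumerate}

Table \ref{tab} compares the upper bounds with earlier ones. The main new tool is an unbiased estimator of the change in the expected perturbed leader between two times. It costs $O(\log T)$ calls, and its second moment is controlled linearly by a Bregman divergence. We pair it with an extrapolation step that puts the same divergences into the regret bound with a negative sign.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Contexts & Groups & Regret & Total calls\\
\midrule
\cite{HHSY22} & $\sigma$-smooth & No & $\tilde O(\sqrt{dT}\,\sigma^{-1/4})$ & $T$\\
\cite{DHL24} & $\sigma$-smooth & Yes & $O(\sqrt{dT\log T/\sigma})$ & at least $T^2$\\
\cite{Oko26} & i.i.d., unknown law & Yes & $\tilde O(\sqrt{dT})$ & $O(T^2)$\\
\midrule
Theorem \ref{thm:main} & $\sigma$-smooth & Yes & $\tilde O(\sqrt{dT/\sigma})$ & $T$\\
Theorem \ref{thm:main} & $\sigma$-smooth & Yes & $O(\sqrt{dT\log T/\sigma})$ & $O(T\log^5T)$\\
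Theorem \ref{thm:main} & $\sigma$-smooth & Yes & $O(\sqrt{dT}\,\sigma^{-1/4})$ & $O(T\sigma^{-1/2}\log^6T)$\\
\bottomrule
\end{tabular}
\caption{Regret against adaptive labels with an exact oracle. All rows except the third use samples from the base measure.}
\label{tab}
\end{table}

\subsection{Related Work}

Blum and Lykouris \cite{BL20} reduce multi-group learning to sleeping experts \cite{BM07}, enumerating both classes. Acharya et al.\ \cite{AAKRZ24} enumerate only the groups. Deng, Hsu, and Liu \cite{DHL24} avoid all enumeration by running follow-the-perturbed-leader (FTPL) \cite{KV05} over pairs $(g,h)$ inside the game of Lee et al.\ \cite{LNPR22}. They also remark that the factor $\sigma^{-1/4}$ of \cite{HHSY22} can be carried over. Okoroafor \cite{Oko26} treats i.i.d.\ contexts of unknown law with a vote among $T$ fresh pairs per round, and obtains high-probability bounds. These two papers are the closest to ours, and we keep their two-player structure.

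Some restriction on the contexts is needed for oracle efficiency \cite{HK16}. Recent work without groups removes the need to sample from the base measure \cite{BH26,VBRS26}; like \cite{DHL24}, we assume such samples. Tradeoffs between regret and oracle calls have been studied in agnostic online learning without groups \cite{AHR26} and in projection-free convex optimization \cite{Agg26}.

Several of our ingredients have precedents. The view of FTPL as the gradient of a smoothed potential is from \cite{ALST14}. Our one-step stability bound is a short variant, without logarithmic factors, of those in \cite{BDGR22,HHSY22}. Tracking a gradient through its increments appears in \cite{FLLZ18}, and doing so along a binary tree appears in \cite{AFKT21}. Bounding variance by a Bregman divergence is standard when every sample has a Lipschitz gradient \cite{JZ13}, which fails here. Negative Bregman terms are used for cancellation in \cite{ZYYZ25}. Our handling of approximate oracles uses a simple form of local monotonicity repair \cite{SS10}. The adversary in our second lower bound discards hypotheses that correlate with the predictions, in the spirit of interactive fingerprinting \cite{SU15} and of the memory lower bound of \cite{PR23}.

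\section{Preliminaries}

\subsection{Notation}

The context space is $\cX$, the action space is $\cY=\{-1,1\}$, and the loss is $\ell:\cY\times\cY\to[0,1]$. The nonempty classes $\cG\subseteq\{0,1\}^{\cX}$ and $\cH\subseteq\cY^{\cX}$ have VC dimension at most $d$, where $d\ge1$. The horizon is $T\ge2$, and $L:=\lceil\log_2T\rceil$. For an integer $j\ge1$, let $[j]:=\{1,\dots,j\}$ and let $b_j$ be the largest power of two dividing $j$. The letters $C,c$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions.

\subsection{Online Multi-Group Learning with Smooth Contexts}

The learner can sample from a probability measure $\cB$ on $\cX$. A distribution is \emph{$\sigma$-smooth} if its density with respect to $\cB$ is at most $1/\sigma$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Nature selects a $\sigma$-smooth distribution, draws a fresh context $x_t$ from it, and selects $y_t\in\cY$.
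\item The learner sees $x_t$ and predicts $\hat y_t\in\cY$, possibly using fresh randomness.
\item The learner sees $y_t$.
\end{enumerate}
The regret on a group $g$ is
\[
\Reg_T(\cH,g):=\max_{h\in\cH}\sum_{t=1}^T g(x_t)\bigl(\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\bigr).
\]
A \emph{black-box} Nature knows the classes and observes past contexts, labels, and predictions. A \emph{white-box} Nature also observes every coin and oracle answer that the learner has generated before step 1 of the current round.

\subsection{Group Oracle-Efficiency}

\begin{definition}[$(\cG,\cH)$-optimization oracle \cite{DHL24}]\label{def:oracle}
The input is a finite list of points $x_i\in\cX$ and weighted losses $\varphi_i:\{0,1\}\times\cY\to\R$. An $\alpha$-approximate oracle returns a pair $(g,h)\in\cG\times\cH$ that maximizes $\sum_i\varphi_i(g(x_i),h(x_i))$ to within $\alpha$.
\end{definition}

We take the answer to be a fixed function of the input. Returned functions can be stored and evaluated.

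It is convenient to encode pairs as Boolean functions. Let $\cZ:=\cX\times\cY$, let $\nu$ be the product of $\cB$ and the uniform measure on $\cY$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. Define
\[
f_{g,h}(x,a):=g(x)\mathbf 1\{h(x)=a\},\qquad \cF:=\{f_{g,h}:g\in\cG,\ h\in\cH\}.
\]
By Sauer's lemma, $\cF$ has at most $(em/d)^{2d}$ patterns on $m\ge d$ points. Since $(10e)^2<2^{10}$, its VC dimension is less than $10d$.

A \emph{score} is a finite list of weighted points of $\cZ$, written $S=\sum_iw_i\delta_{z_i}$. Addition of scores is concatenation. For any $f:\cZ\to\R$, put $S(f):=\sum_iw_if(z_i)$, and let $V(S):=\max_{f\in\cF}S(f)$. One oracle call returns $\OPT(S)\in\cF$ with $S(\OPT(S))\ge V(S)-\alpha$.

\section{Warm-up: Voting with Signed Weights}\label{sec:warm}

Given a mixture $\phi$ of functions in $\cF$, the sleeping-experts rule \cite{BM07} predicts $a$ with probability proportional to $\phi(x,a)$. The mixture then gains nothing on the learner in expectation. We will need this property for functions $\phi$ that take negative values. It can be kept by overstating the regret against actions of nonpositive weight.

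\paragraph{Procedure \textsc{Vote}$(\phi)$ in round $t$.}
\begin{enumerate}
\item Let $q_a:=\max\{\phi(x_t,a),0\}$. Predict $\hat y_t=a$ with probability proportional to $q_a$, or arbitrarily if all $q_a$ are zero.
\item On seeing $y_t$, set $w_a:=\ell(\hat y_t,y_t)-\ell(a,y_t)$ if $q_a>0$, and $w_a:=1$ otherwise.
\item Record the score $r_t:=\frac12\sum_{a\in\cY}w_a\delta_{(x_t,a)}$.
\end{enumerate}
Write $S_t:=r_1+\dots+r_t$, with $S_0$ the empty score.

\begin{lemma}\label{lem:vote}
If $\phi$ is fixed before the prediction is drawn, then $r_t(\phi)$ has nonpositive expectation over that draw. If \textsc{Vote} is used in every round, then $\sup_{g\in\cG}\Reg_T(\cH,g)\le2V(S_T)$.
\end{lemma}

\begin{proof}
An action with $q_a=0$ contributes $\frac12\phi(x_t,a)\le0$ to $r_t(\phi)$. The other actions contribute $\frac12\sum_aq_a(\ell(\hat y_t,y_t)-\ell(a,y_t))$, which has mean zero. Also, $w_a\ge\ell(\hat y_t,y_t)-\ell(a,y_t)$ for every $a$. Hence $2r_t(f_{g,h})=g(x_t)w_{h(x_t)}$ is at least the regret to $(g,h)$ in round $t$.
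\end{proof}

It remains to choose the functions $\phi$, using few oracle calls, so that $V(S_T)$ is small.

\section{Group Oracle-Efficiency on a Budget}\label{sec:main}

Fix an integer budget $K\ge1$ and set
\begin{equation}\label{eq:params}
n:=\left\lceil\frac{T}{\sqrt\sigma}+\frac{T^2L^6}{\sigma K}\right\rceil,\qquad
\kappa:=\frac{K}{16TL^2},\qquad J:=\lceil L/2\rceil,\qquad N:=2^J-1.
\end{equation}
Then $n\ge T$ and $\sqrt T/2\le N\le2\sqrt T$.

\subsection{The Expected Perturbed Leader}

Draw $z_1,\dots,z_n\sim\nu$ and standard Gaussian vectors $\xi,\zeta\in\R^n$, all independently. Define $N$ perturbations along a random line:
\[
W_i:=\sum_{k=1}^n\Bigl(\xi_k+\frac iN\zeta_k\Bigr)\delta_{z_k},\qquad i\in[N].
\]
Write $\zeta(f):=\sum_k\zeta_kf(z_k)$, and let $W$ be $W_i$ for an independent uniform $i\in[N]$. For scores $S,S'$, define
\begin{gather*}
\Phi(S):=\E V(S+W),\qquad m(S):=\E\,\OPT(S+W),\\
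D(S,S'):=\E\bigl[V(S'+W)-(S'+W)(\OPT(S+W))\bigr]\ge0.
\end{gather*}
The function $m(S):\cZ\to[0,1]$ is the expected perturbed leader. The quantity $D(S,S')$ measures how far the leader for $S$ falls behind when the score becomes $S'$. For an exact oracle, it is the Bregman divergence of $\Phi$.

\subsection{Estimating a Change in the Leader}

We now describe a procedure \textsc{Diff}$(S,S')$ that estimates $m(S')-m(S)$. The leaders for $S$ and $S'$ may agree under most perturbations, so the procedure searches the line for a perturbation under which they differ. For a large absolute constant $C_1$, let
\[
R:=C_1\sqrt{dnL},\qquad \lambda:=C_1\sqrt{d\log n},\qquad \varepsilon:=5\alpha N.
\]
Draw fresh $(z,\xi,\zeta)$. The following quantities are defined for all $i\in[N]$, but are computed only when needed:
\[
f_i:=\OPT(S+W_i),\quad f_i':=\OPT(S'+W_i),\quad u_i:=f_i'-f_i,\quad \psi_i:=\zeta(f_i),\quad\psi_i':=\zeta(f_i').
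\]

\paragraph{Monotone slopes.} For an exact oracle, $\psi$ and $\psi'$ are nondecreasing. In general we enforce this. Put $\bar\psi_0:=-R$ and $\bar\psi_{N+1}:=R$. In order of decreasing $b_i$, let $\bar\psi_i$ be the point of $[\bar\psi_{i-b_i},\bar\psi_{i+b_i}]$ nearest to $\psi_i$. Define $\bar\psi'$ from $\psi'$ in the same way. Both sequences are nondecreasing by construction. For $\theta\in[-R,R]$, define
\[
I^+(\theta):=\{i\in[N]:\bar\psi_i'<\theta<\bar\psi_i-\varepsilon\},\qquad
I^-(\theta):=\{i\in[N]:\bar\psi_i<\theta<\bar\psi_i'-\varepsilon\},
\]
and $I(\theta):=I^+(\theta)\cup I^-(\theta)$. The set of $\theta$ with $i\in I(\theta)$ has length
\[
\Lambda_i:=\bigl(|\bar\psi_i-\bar\psi_i'|-\varepsilon\bigr)_+.
\]

\paragraph{Normalization.} The list $W_i$ determines $u_i$. Given this list, and with $s=i/N$, the variable $\zeta(u_i)$ is Gaussian with mean $sW_i(u_i)/(1+s^2)$ and variance $\sum_ku_i(z_k)^2/(1+s^2)$. So we can compute
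\[
A_i:=\E\bigl[\,|\zeta(u_i)|\bigm|W_i\bigr],\qquad v_i:=\frac{u_i}{A_i+\lambda}.
\]

\paragraph{Output.} Draw $\theta$ uniformly from $[-R,R]$, then $i^*$ uniformly from $I(\theta)$, and independently $j^*$ uniformly from $[N]$. Return
\begin{equation}\label{eq:U}
U:=\frac{2R\,|I(\theta)|}{N}\,v_{i^*}+\bigl(\lambda+|\zeta(u_{j^*})|-\Lambda_{j^*}\bigr)v_{j^*},
\end{equation}
where the first term is zero if $I(\theta)$ is empty.

\begin{lemma}\label{lem:diff}
For any scores $S,S'$, the procedure \textsc{Diff}$(S,S')$ makes at most $8L$ oracle calls. Its output satisfies $\E U=m(S')-m(S)$ and
\[
\E\|U\|^2\le C\left(\sqrt{\frac{dL}{n}}\;D(S,S')+\frac{dL}{T}+\frac{\alpha^2T}{n}\right).
\]
\end{lemma}

The proof is in Appendix \ref{app:diff}.

\subsection{Main Algorithm}

Write $m_t:=m(S_t)$. For $0\le t<T$, let $t^{(l)}:=2^l\lfloor t/2^l\rfloor$ and $P(t):=\{t^{(l)}:0\le l\le L\}$. This set always contains $0$, and it contains $j\ge1$ exactly when $j\le t<j+b_j$. In round $t+1$ we would like to vote with the extrapolated leader
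\begin{equation}\label{eq:phi}
\phi_t:=2m_t-\frac1L\sum_{l=0}^{L-1}m_{t^{(l)}}.
\end{equation}
Put $\Delta_0:=m_0$ and $\Delta_j:=m_j-m_{j-b_j}$ for $j\ge1$. The predecessor of $j$ in $P(t)$ is $j-b_j$, so $m_{t^{(l)}}$ is the sum of $\Delta_j$ over $j\in P(t)$ with $j\le t^{(l)}$. Therefore
\[
\phi_t=\sum_{j\in P(t)}c_{j,t}\Delta_j,\qquad
c_{j,t}:=2-\frac{|\{0\le l<L:t^{(l)}\ge j\}|}{L}\in[1,2].
\]
A \emph{sample for $j$} is a fresh output of \textsc{Diff}$(S_{j-b_j},S_j)$ if $j\ge1$, and a fresh draw of $\OPT(W)$ if $j=0$. In both cases its mean is $\Delta_j$.

\paragraph{Algorithm 1.} For $t=0,1,\dots,T-1$:
\begin{enumerate}
\item For each $j\in P(t)$, draw and store samples for $j$ until there are $\lfloor\kappa(t-j+1)\rfloor$ of them. Let $\hat\Delta_{j,t}$ be their average, or $0$ if there are none.
\item Set $\hat\phi_t:=\sum_{j\in P(t)}c_{j,t}\hat\Delta_{j,t}$.
\item Play round $t+1$ with \textsc{Vote}$(\hat\phi_t)$, and set $S_{t+1}:=S_t+r_{t+1}$.
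\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\cG$ and $\cH$ have VC dimension at most $d$, and let the oracle be $\alpha$-approximate. For every $K\ge1$, Algorithm 1 makes at most $K$ oracle calls in total and at most $K/T+16L^2$ in any round. Against every white-box Nature with $\sigma$-smooth contexts,
\[
\E\Bigl[\sup_{g\in\cG}\Reg_T(\cH,g)\Bigr]\le
C\left(\frac{\sqrt{dT}}{\sigma^{1/4}}+TL^3\sqrt{\frac{d}{\sigma K}}+\alpha T\right).
\]
\end{theorem}

The choices $K=T$, $K=TL^5$, and $K=\lceil TL^6/\sqrt\sigma\rceil$ give the last three rows of Table \ref{tab}.

\begin{remark}
Each query has at most $n+2T$ points, and each stored sample is a linear combination of at most four oracle answers. The work outside the oracle is polynomial in $T$, $K$, and $1/\sigma$. No separate oracle for $\cH$ is used.
\end{remark}

\begin{remark}
For a finite action space $\cY$, replace the factor $\frac12$ in \textsc{Vote} by $1/|\cY|$. The same proof applies, with $d$ the VC dimension of $\cF$ and with the regret bound multiplied by $|\cY|$.
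\end{remark}

\paragraph{Technical details.}
The proof is in Appendix \ref{app:main}. To see its three main points, take $d=\sigma=1$ and $K\approx n\approx T$, and ignore logarithms.

First, Nature may know $\hat\phi_t$ and can align its labels with the estimation error. Unbiasedness is therefore not enough. We need $\|\hat\phi_t-\phi_t\|\approx T^{-1/2}$ on average, which direct sampling achieves only with $T$ calls per round.

Second, estimating increments in the obvious way is too noisy. Suppose two distant functions compete for the lead and their scores move apart by one. Then $D\approx T^{-1/2}$, and the coupled difference $\OPT(S'+W)-\OPT(S+W)$ has second moment about $T^{-1/2}$. Lemma \ref{lem:diff} gives about $T^{-1}$.

Third, the divergence across a block of rounds can grow quadratically with its length, so the bound of Lemma \ref{lem:diff} need not be small. The extrapolation \eqref{eq:phi} deals with this. A leader that is frozen for a block falls behind by the divergence across that block. Giving frozen leaders negative weight therefore subtracts these divergences from the regret bound, and this pays for the estimation error. Extrapolation can make $\phi_t$ negative, which is why Section \ref{sec:warm} allows signed weights.

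\section{Lower Bounds}

A \emph{$K$-call learner} knows $T$, $\cB$, $\cG$, and $|\cH|$. It accesses $\cH$ only by making at most $K$ calls to the oracle of Definition \ref{def:oracle} and by evaluating returned functions. It may be randomized and computationally unbounded. We require only that every run involves finitely many evaluations.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $1\le K\le cT$. Let the contexts be i.i.d.\ uniform on $[0,1]$, and let $\ell$ be the zero-one loss. For every $K$-call learner, each of the following bounds holds for some exact oracle, some class $\cH$ with $|\cH|\le7K$, and some partition $\cG$ of $[0,1]$.
\begin{enumerate}
\item[(a)] Against a white-box Nature,
\[
\max_{g\in\cG}\E\,\Reg_T(\cH,g)\ge\frac{cT}{\sqrt{K\log T}}.
\]
\item[(b)] Against a black-box Nature,
\[
\max_{g\in\cG}\E\,\Reg_T(\cH,g)\ge\frac{c}{\sqrt{\log T}}\min\left\{\frac{T}{\sqrt K},\Bigl(\frac TK\Bigr)^{3/2}\right\}.
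\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. These instances have $\sigma=1$ and $d=O(\log T)$. For any budget, two constant hypotheses and random labels force regret $\Omega(\sqrt T)$. Together with Theorem \ref{thm:main} and part (a), this gives the optimal white-box rate $\tilde\Theta(\sqrt T+T/\sqrt K)$. Part (b) matches Theorem \ref{thm:main} up to logarithmic factors when $K\le\sqrt T$. It also shows that regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{2/3})$ calls against a black-box Nature.

\section{Conclusion and Future Work}

Multi-group regret $\tilde O(\sqrt{dT/\sigma})$ against adaptive adversaries can be achieved with one oracle call per round on average. Up to logarithmic factors, this many calls are necessary when the adversary sees the oracle answers. Two questions remain. Against a black-box Nature, our bounds place the number of calls needed for regret $\tilde O(\sqrt T)$ only between $T^{2/3}$ and $T$. Our lower bounds also do not settle how the budget-dependent term should scale with $d$ and $\sigma$.

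\begin{thebibliography}{AAKRZ24}\small
\bibitem[AAKRZ24]{AAKRZ24} K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, and J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024.
\bibitem[AFKT21]{AFKT21} H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem[Agg26]{Agg26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[AHR26]{AHR26} I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem[ALST14]{ALST14} J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem[AS93]{AS93} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. Discrete Applied Mathematics 47, 1993.
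\bibitem[BDGR22]{BDGR22} A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
\bibitem[BH26]{BH26} G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[BL20]{BL20} A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
\bibitem[BM07]{BM07} A. Blum and Y. Mansour. From external to internal regret. JMLR 8, 2007.
\bibitem[DHL24]{DHL24} S. Deng, D. Hsu, and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.
\bibitem[FLLZ18]{FLLZ18} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem[HHSY22]{HHSY22} N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS, 2022.
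\bibitem[HK16]{HK16} E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem[JZ13]{JZ13} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
\bibitem[KV05]{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS 71, 2005.
\bibitem[LNPR22]{LNPR22} D. Lee, G. Noarov, M. Pai, and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. NeurIPS, 2022.
\bibitem[Oko26]{Oko26} P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
\bibitem[PR23]{PR23} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
\bibitem[SS10]{SS10} M. Saks and C. Seshadhri. Local monotonicity reconstruction. SIAM Journal on Computing 39, 2010.
\bibitem[SU15]{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
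\bibitem[VBRS26]{VBRS26} S. Voitovych, A. Block, A. Rakhlin, and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
\bibitem[Ver18]{Ver18} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem[ZYYZ25]{ZYYZ25} P. Zhao, Y.-H. Yan, H. Yu, and Z.-H. Zhou. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937, 2025.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:diff}}\label{app:diff}

We use two standard facts. The first is Dudley's entropy integral combined with the covering bound for VC classes \cite[Chapter 8]{Ver18}, applied to the probability measure with masses proportional to $a_k^2$.

\begin{fact}\label{fact:width}
For any points $z_k\in\cZ$, reals $a_k$, and independent standard Gaussians $\gamma_k$,
\[
\E\sup_{f\in\cF}\Bigl|\sum_k\gamma_ka_kf(z_k)\Bigr|\le C\Bigl(d\sum_ka_k^2\Bigr)^{1/2}.
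\]
\end{fact}

\begin{fact}[Relative deviations \cite{AS93}]\label{fact:rel}
Let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$, and consider a class of sets with growth function $\Pi$. For $\eta>0$, with probability at least $1-4\Pi(2n)e^{-n\eta^2/4}$, every set $B$ in the class satisfies $\nu(B)-\nu_n(B)\le\eta\sqrt{\nu(B)}$, and hence $\nu(B)\le2\nu_n(B)+\eta^2$.
\end{fact}

\subsection{Cost and mean}

A bisection that starts from the endpoints $0$ and $N+1$ reaches index $i$ when its current endpoints are $i-b_i$ and $i+b_i$. Each step therefore computes one value of $\bar\psi$ or $\bar\psi'$ with one oracle call. Four bisections locate $\theta$ and $\theta+\varepsilon$ in the two sequences, which determines $I(\theta)$. Two more give $\Lambda_{j^*}$ and $u_{j^*}$, and two calls give $u_{i^*}$. The total is at most $6J+2\le8L$.

Condition on $(z,\xi,\zeta)$. The first term of \eqref{eq:U} has mean
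\[
\frac1N\int_{-R}^R\sum_{i\in I(\theta)}v_i\,d\theta=\frac1N\sum_i\Lambda_iv_i.
\]
So $U$ has conditional mean $\frac1N\sum_i(\lambda+|\zeta(u_i)|)v_i$. Given only $W_i$, the $i$th summand has mean $(\lambda+A_i)v_i=u_i$. Hence $\E U=\frac1N\sum_i\E u_i=m(S')-m(S)$.

\subsection{Two likely events}

Let $Y:=\max_{f\in\cF}|\zeta(f)|$, and let $\Omega_1$ be the event $Y\le R$. Given $z$, the variable $Y$ is $\sqrt n$-Lipschitz in $\zeta$ and has mean at most $C\sqrt{dn}$ by Fact \ref{fact:width}. For large $C_1$, Gaussian concentration gives
\begin{equation}\label{eq:Y}
\Pr(\Omega_1^c)\le T^{-2},\qquad \E[Y^4\mid z]\le C(dn)^2.
\end{equation}

Let $\Omega_2$ be the event that $n\|f-f'\|^2\le2\sum_k(f-f')(z_k)^2+\lambda^2$ for all $f,f'\in\cF$. It depends only on $z$. The sets $\{f\ne f'\}$ have $\Pi(2n)\le(2n+1)^{20d}$. So Fact \ref{fact:rel} with $\eta=\lambda/\sqrt n$ gives $\Pr(\Omega_2^c)\le n^{-2}$ for large $C_1$.

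A Gaussian of variance $\tau^2$ has mean absolute value at least $\tau\sqrt{2/\pi}$. Therefore $A_i^2\ge\frac1\pi\sum_ku_i(z_k)^2$. On $\Omega_2$ we get $n\|u_i\|^2\le2\pi A_i^2+\lambda^2$, and so
\begin{equation}\label{eq:v}
\|v_i\|^2\le7/n\qquad\text{for all }i\in[N].
\end{equation}

\subsection{The size of $I(\theta)$}

Throughout this subsection, fix $(z,\xi,\zeta)$ in $\Omega_1$. For $i<j$, add the inequalities
\[
(S+W_j)(f_j-f_i)\ge-\alpha,\qquad (S+W_i)(f_i-f_j)\ge-\alpha.
\]
This gives $\frac{j-i}{N}(\psi_j-\psi_i)\ge-2\alpha$, so $\psi_j\ge\psi_i-2\alpha N$. By construction,
\[
\min\{\psi_i,\bar\psi_{i+b_i}\}\le\bar\psi_i\le\max\{\psi_i,\bar\psi_{i-b_i}\}.
\]
Since $|\psi_i|\le R$, induction gives $\min_{j\ge i}\psi_j\le\bar\psi_i\le\max_{j\le i}\psi_j$. The same argument applies to $\psi'$. Thus
\begin{equation}\label{eq:repair}
|\bar\psi_i-\psi_i|\le2\alpha N,\qquad|\bar\psi_i'-\psi_i'|\le2\alpha N,\qquad
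\bigl||\zeta(u_i)|-\Lambda_i\bigr|\le9\alpha N.
\end{equation}

Put $G_i:=V(S'+W_i)$ and $D_i:=G_i-(S'+W_i)(f_i)\ge0$. We claim that
\begin{equation}\label{eq:area}
\sum_{j>i}(\bar\psi_i-\bar\psi_j'-\varepsilon)_+\le ND_i,\qquad
\sum_{j<i}(\bar\psi_j'-\bar\psi_i-\varepsilon)_+\le ND_i,
\end{equation}
where all indices lie in $[N]$. For any $i'$, using $f_i$ as a candidate in the maximum $G_{i'}$ gives
\begin{equation}\label{eq:support}
G_{i'}\ge G_i-D_i+\frac{i'-i}{N}\psi_i.
\end{equation}
Using $f_j'$ as a candidate in $G_{j-1}$ and in $G_{j+1}$ gives
\[
G_j-G_{j-1}\le\psi_j'/N+\alpha,\qquad G_{j+1}-G_j\ge\psi_j'/N-\alpha.
\]
Summing these inequalities and combining with \eqref{eq:support} yields
\[
\sum_{j=i+1}^{i'}(\psi_i-\psi_j'-\alpha N)\le ND_i\quad(i'>i),\qquad
\sum_{j=i'}^{i-1}(\psi_j'-\psi_i-\alpha N)\le ND_i\quad(i'<i).
\]
Because $\bar\psi'$ is nondecreasing, the positive terms of each sum in \eqref{eq:area} occupy a run of consecutive indices next to $i$. Choose $i'$ to be the far end of that run. By \eqref{eq:repair} and $\varepsilon=5\alpha N$, each positive term is at most the corresponding term of the last display. This proves \eqref{eq:area}.

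At most one of $I^+(\theta)$ and $I^-(\theta)$ is nonempty. Indeed, $i\in I^+(\theta)$ and $j\in I^-(\theta)$ would give $\bar\psi_j<\theta<\bar\psi_i$ and $\bar\psi_i'<\theta<\bar\psi_j'$, forcing both $j<i$ and $i<j$.

If $i<j$ both lie in $I^+(\theta)$, then $\bar\psi_j'<\theta<\bar\psi_i-\varepsilon$. If $j<i$ both lie in $I^-(\theta)$, then $\bar\psi_i<\theta<\bar\psi_j'-\varepsilon$. Integrating over $\theta$ and applying \eqref{eq:area}, we get $\int\binom{|I(\theta)|}{2}d\theta\le2N\sum_iD_i$. Since $k^2\le4\binom k2+1$ for every integer $k\ge0$,
\begin{equation}\label{eq:I}
\int_{-R}^R|I(\theta)|^2\,d\theta\le8N\sum_iD_i+2R.
\end{equation}

\subsection{The second moment}

On $\Omega_1\cap\Omega_2$, equations \eqref{eq:U}, \eqref{eq:v}, \eqref{eq:repair}, and \eqref{eq:I} give
\[
\E\bigl[\|U\|^2\bigm|z,\xi,\zeta\bigr]\le\frac{14}{n}\left(16R\cdot\frac1N\sum_iD_i+\frac{4R^2}{N^2}+(\lambda+9\alpha N)^2\right).
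\]
The variables $D_i$ are defined and nonnegative on the whole probability space, and $\E\frac1N\sum_iD_i=D(S,S')$. Moreover $R/n=C_1\sqrt{dL/n}$ and $T/4\le N^2\le4T$. Since $n\ge T$, we have $\lambda^2/n\le CdL/T$. So this event contributes at most the bound stated in the lemma.

For the remaining events, use the bound $\|U\|\le(4R+\lambda+2Y)\max_i\|v_i\|$, which always holds. On $\Omega_2\setminus\Omega_1$ it gives $\|U\|^2\le C(\lambda^2+Y^2)/n$. By \eqref{eq:Y} and Cauchy--Schwarz, this event contributes at most $C\lambda^2/n+Cd/T$. On $\Omega_2^c$ we use $\|v_i\|\le1/\lambda\le1$, so this event contributes at most $Cn^{-2}(R^2+\lambda^2+dn)$. Both contributions are at most $CdL/T$. \qed

\section{Proof of Main Theorem \ref{thm:main}}\label{app:main}

We first count oracle calls. The number of samples drawn for $j$ is at most $\kappa$ times the number of $t$ with $j\in P(t)$. Since $|P(t)|\le2L$, there are at most $2\kappa TL$ samples in all, and they cost at most $16\kappa TL^2=K$ calls. A single round adds at most $2L(\kappa+1)$ samples, which cost at most $K/T+16L^2$ calls.

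The regret bound follows from three lemmas. Define
\[
\cD:=\sum_{j=1}^{T-1}\E\,D(S_{j-b_j},S_j),
\]
which is finite because the weights in each $r_t$ are bounded.

\subsection{One-step stability}

\begin{lemma}\label{lem:stab}
For every $t\in[T]$, we have $\E\,D(S_{t-1},S_t)\le C\sqrt{d/(\sigma n)}+8\alpha$.
\end{lemma}

\begin{proof}
Condition on everything that precedes the draw of $x_t$, and write $S=S_{t-1}$. Let $p(x,a)$ be the density of $x_t$ at $x$ with respect to $\cB$. Then $\int p\,d\nu=1$ and $\int p^2\,d\nu\le1/\sigma$. It suffices to prove the bound for each fixed value of the index $i$ in the definition of $W$. Thus $W=\sum_{k\le n}\gamma_k\delta_{z_k}$, where the $\gamma_k$ are i.i.d.\ centered Gaussians with variance in $[1,2]$.

Let $\beta_z(w):=D(S,S+w\delta_z)$. Since $D$ is convex in its second argument and $|w_a|\le1$,
\[
\E\,D(S,S+r_t)\le\int p(z)\sup_{|w|\le1}\beta_z(w)\,d\nu(z).
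\]
The function $\beta_z$ is convex and nonnegative, and $\beta_z(0)\le\alpha$. Let $\gamma$ be an independent copy of $\gamma_1$. For fixed $|w|\le1$, the point $w$ lies between $0$ and $\gamma$ with probability at least $1/7$. In that case $\beta_z(w)\le\alpha+\beta_z(\gamma)$. Using $\E\gamma=0$, we obtain
\[
\sup_{|w|\le1}\beta_z(w)\le\alpha+7\,\E\beta_z(\gamma)\le8\alpha+7\,\E\bigl[V(S+W+\gamma\delta_z)-V(S+W)\bigr].
\]

Let $W^+$ be $W$ with one more independent term $\gamma_{n+1}\delta_{z_{n+1}}$. By exchangeability, the integral of the last expectation against $p\,d\nu$ equals
\[
\frac1{n+1}\,\E\sum_{k=1}^{n+1}p(z_k)\bigl[V(S+W^+)-V(S+W^+-\gamma_k\delta_{z_k})\bigr].
\]
If $f^*$ maximizes $S+W^+$, then the $k$th bracket is at most $\gamma_kf^*(z_k)$. By Fact \ref{fact:width} and Jensen's inequality, the display is therefore at most
\[
\frac1{n+1}\,\E\sup_{f\in\cF}\sum_{k=1}^{n+1}\gamma_kp(z_k)f(z_k)\le C\sqrt{\frac{d}{\sigma n}}.\qedhere
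\]
\end{proof}

\subsection{The gain from extrapolation}

\begin{lemma}\label{lem:extra}
We have
\[
\E V(S_T)+\frac{\cD}{L}\le\E\sum_{t=1}^Tr_t(\phi_{t-1})+C\bigl(\sqrt{dn}+\alpha T\bigr).
\]
\end{lemma}

\begin{proof}
The mean of $(S+W)(\OPT(S+W))$ lies in $[\Phi(S)-\alpha,\Phi(S)]$. By the definition of $D$, all scores $S,S'$ therefore satisfy
\begin{equation}\label{eq:breg}
0\le(S'-S)(m(S))-\bigl[\Phi(S')-\Phi(S)-D(S,S')\bigr]\le\alpha.
\end{equation}
For $0\le l<L$, divide $(0,T]$ into consecutive blocks $(a,b]$ of length $2^l$, the last possibly shorter. Let $D^{(l)}$ be the sum of $D(S_a,S_b)$ over these blocks, and let $\Psi:=\Phi(S_T)-\Phi(S_0)$. For $t\in(a,b]$ we have $(t-1)^{(l)}=a$. Summing \eqref{eq:breg} over the blocks gives
\[
\Psi-D^{(l)}\le\sum_{t=1}^Tr_t\bigl(m_{(t-1)^{(l)}}\bigr)\le\Psi-D^{(l)}+\alpha T.
\]
Apply the lower bound with $l=0$ to the first term of \eqref{eq:phi}, and the upper bounds to the other terms. This gives
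\[
\sum_{t=1}^Tr_t(\phi_{t-1})\ge\Psi-2D^{(0)}+\frac1L\sum_{l=0}^{L-1}D^{(l)}-\alpha T.
\]

We now take expectations. The intervals $(j-b_j,j]$ for $1\le j<T$ are distinct blocks, so $\E\sum_lD^{(l)}\ge\cD$. Lemma \ref{lem:stab} and $n\ge T/\sqrt\sigma$ give $\E D^{(0)}\le C\sqrt{dn}+8\alpha T$. Finally, $\Phi(S_T)\ge V(S_T)$ because $W(f)$ has mean zero for each $f$, and $\Phi(S_0)\le C\sqrt{dn}$ by Fact \ref{fact:width}.
\end{proof}

\subsection{The cost of estimation}

\begin{lemma}\label{lem:err}
Let $e_t:=\hat\phi_t-\phi_t$ and $\cE:=\sum_{t=1}^T\E|r_t(e_{t-1})|$. Then $\cE\le\cD/L+C(\sqrt{dn}+\alpha T)$.
\end{lemma}

\begin{proof}
Let $U_j$ denote a sample for $j$. Given the history through round $j$, all samples for $j$ are i.i.d.\ with mean $\Delta_j$. This includes those drawn in later rounds, since they use only fresh coins and scores fixed by round $j$. Their number is deterministic. If it is zero, the squared error is $\|\Delta_j\|^2$, which is at most the conditional second moment of $U_j$. In all cases, for $j\in P(t)$,
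\[
\E\|\hat\Delta_{j,t}-\Delta_j\|^2\le\frac{\E\|U_j\|^2}{\max\{1,\lfloor\kappa(t-j+1)\rfloor\}}\le\frac{2\,\E\|U_j\|^2}{\kappa(t-j+1)}.
\]
By Cauchy--Schwarz, $\|e_t\|^2\le8L\sum_{j\in P(t)}\|\hat\Delta_{j,t}-\Delta_j\|^2$. Sum over $t$ and bound the harmonic sums by $CL$. Then use $\|U_0\|\le1$ and Lemma \ref{lem:diff} to get
\begin{equation}\label{eq:mse}
\sum_{t=0}^{T-1}\E\|e_t\|^2\le\frac{CL^2}{\kappa}\sum_{j=0}^{T-1}\E\|U_j\|^2
\le\frac{CL^2}{\kappa}\left(\sqrt{\frac{dL}{n}}\,\cD+dL+\frac{\alpha^2T^2}{n}\right).
\end{equation}

Whatever the label and the prediction, $r_t(e_{t-1})^2\le\frac12\sum_ae_{t-1}(x_t,a)^2$. The function $e_{t-1}$ is fixed before $x_t$ is drawn. So smoothness gives $\E\,r_t(e_{t-1})^2\le\E\|e_{t-1}\|^2/\sigma$, even if Nature knows $e_{t-1}$. By \eqref{eq:params}, $TL^2/(\sigma\kappa)\le16n/L^2$. Cauchy--Schwarz and \eqref{eq:mse} now give
\[
\cE^2\le\frac T\sigma\sum_{t=0}^{T-1}\E\|e_t\|^2\le C\left(\sqrt{dn}\cdot\frac{\cD}{L}+dn+\alpha^2T^2\right).
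\]
Take square roots, and apply $\sqrt{ab}\le a+b$ to the first term with $a=\cD/L$ and $b=C\sqrt{dn}$.
\end{proof}

\subsection{Combining the bounds}

By Lemma \ref{lem:vote}, $\E\,r_t(\hat\phi_{t-1})\le0$ for each $t$, so $\E\sum_tr_t(\phi_{t-1})\le\cE$. Lemmas \ref{lem:extra} and \ref{lem:err} then give
\[
\E V(S_T)+\frac{\cD}{L}\le\frac{\cD}{L}+C\bigl(\sqrt{dn}+\alpha T\bigr).
\]
Cancel $\cD/L$. By Lemma \ref{lem:vote} again, $\E\sup_g\Reg_T(\cH,g)\le C(\sqrt{dn}+\alpha T)$. Substituting $n$ from \eqref{eq:params} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Assume $K\le10^{-6}T$. Both parts use one construction, with integers $k,q\le T$ chosen at the end.

\subsection{The random instance}

Let $\cG$ be the partition of $[0,1]$ into $k$ equal intervals. There are $Q:=kq$ hypotheses $h_1,\dots,h_Q$, and $q$ of them are \emph{assigned} to each group. The oracle is exact and breaks ties by a fixed order on pairs $(g,i)$.

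We analyze an idealized run. Whenever a new point $x$ appears as a context, in a query, or in an evaluation, the values $h_1(x),\dots,h_Q(x)$ are fresh independent uniform signs. This suffices for the following reason. Every idealized run is a run on some class, so it involves finitely many points. Consider instead random hypotheses that are constant on each of $M$ equal cells, with independent signs. The two runs can be coupled to agree unless two distinct points of the idealized run share a cell, and this has probability tending to zero as $M\to\infty$. Regret is bounded by $T$ in absolute value. So any positive lower bound on $\sum_g\E\,\Reg_T(\cH,g)$ for the idealized run holds, up to a factor of two, for some fixed class of step functions.

Nature keeps decreasing sets $[Q]\supseteq A_1\supseteq A_2\supseteq\cdots$ of active indices, with $A_t$ fixed before $x_t$ is drawn. Let $B_t$ consist of the indices in $A_t$ that are assigned to the group containing $x_t$. Put $\beta:=(8q\ln T)^{-1/2}$. Nature draws $y_t\in\{-1,1\}$ with mean $\beta\sum_{i\in B_t}h_i(x_t)$, clipped to $[-1,1]$. Define
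\[
\Gamma_{i,t}:=\sum_{s\le t}\mathbf 1\{i\in B_s\}\,\hat y_sh_i(x_s).
\]

\begin{lemma}\label{lem:lb}
In the idealized run,
\[
2\sum_{g\in\cG}\E\,\Reg_T(\cH,g)\ge\beta\left(\frac TQ\,\E|A_T|-\E\sum_{i=1}^Q\Gamma_{i,T}-1\right).
\]
\end{lemma}

\begin{proof}
Let $\bar h(x)$ be the average of $h_i(x)$ over the $q$ indices assigned to the group containing $x$. Since $\ell(a,y)=(1-ay)/2$, the left side is at least $\E\sum_ty_t(\bar h(x_t)-\hat y_t)$.

Almost surely $x_t$ is a new point, so its signs are independent of $B_t$. By Hoeffding's inequality, clipping occurs in a given round with probability at most $2T^{-4}$. Replacing each $y_t$ by its unclipped mean therefore changes the total expectation by at most $T\cdot2\beta q\cdot2T^{-4}\le\beta$.

After this replacement, the term with $\bar h(x_t)$ has mean $\beta\,\E|B_t|/q=\beta\,\E|A_t|/Q\ge\beta\,\E|A_T|/Q$. The terms with $\hat y_t$ sum to $\beta\sum_i\Gamma_{i,T}$.
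\end{proof}

\subsection{What the oracle reveals about the current context}

Let $O_t$ be the set of indices that the oracle has returned before $x_t$ is drawn. We expose the signs at $x_t$ gradually, starting with those indexed by $O_t$.

Consider a call made after $x_t$ is drawn and before the prediction. Its objective is a function of $(g(x_t),h_i(x_t))$ plus a remainder that does not involve the signs at $x_t$. For each $u\in\{0,1\}$, list the pairs $(g,i)$ with $g(x_t)=u$ by decreasing remainder, breaking ties by the fixed order. Go down the list, exposing $h_i(x_t)$, until both signs have appeared or the list ends.

A pair that is not reached loses to an earlier pair with the same value of $(g(x_t),h_i(x_t))$. So the exposed signs determine the answer, and they include the sign of the returned hypothesis. A scan stops at the latest when two newly exposed signs differ, so it exposes at most three new signs in expectation.

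Let $X_t$ be the set of indices outside $O_t$ whose signs at $x_t$ are exposed before the prediction, and let $\chi_i:=|\{t:i\in X_t\}|$. There are at most $K$ calls and two scans per call, so
\begin{equation}\label{eq:reads}
\E\sum_i\chi_i\le6K.
\end{equation}
Given the past, the exposed signs, and the prediction, the unexposed signs are still uniform. Hence
\[
M_{i,t}:=\sum_{s\le t}\mathbf 1\{i\in B_s\setminus(O_s\cup X_s)\}\,\hat y_sh_i(x_s)
\]
is a mean-zero martingale in $t$. Since $\Pr(i\in B_s)\le1/k$, we have $\E M_{i,T}^2\le T/k$.

\subsection{Part (a)}

Take $k=1$, $q=2K$, and $A_t=[Q]\setminus O_t$. Then $|A_T|\ge Q/2$. Since $B_s$ and $O_s$ are disjoint, $\Gamma_{i,T}\le M_{i,T}+\chi_i$. Lemma \ref{lem:lb} and \eqref{eq:reads} give
\[
2\,\E\,\Reg_T(\cH,[0,1])\ge\beta(T/2-6K-1)\ge\frac{\beta T}{4}=\frac{T}{16\sqrt{K\ln T}}.
\]

\subsection{Part (b)}

Take $k=\lceil10^6K^2/T\rceil$ and $q=\lceil6K/k\rceil$. Then $k\le K$ and $6K\le Q\le7K$. Put $\tau:=8\sqrt{T/k}\ge8$. Nature starts with $A_1=[Q]$ and removes $i$ after the first round $t$ with $\Gamma_{i,t}\ge\tau$. This rule uses only the class, the contexts, and the predictions. It ensures that
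\[
\sum_i\Gamma_{i,T}\le Q(\tau+1)\le112K\sqrt{T/k}\le0.112\,T.
\]

If the oracle never returns $i$, then $\Gamma_{i,t}\le M_{i,t}+\chi_i$ for all $t$. So every removed index falls in one of three cases.
\begin{itemize}
\item The oracle returns $i$ at some time. There are at most $K$ such indices.
\item We have $\max_tM_{i,t}\ge\tau/2$. By Kolmogorov's inequality, this has probability at most $1/16$ for each $i$.
\item We have $\chi_i\ge\tau/2\ge4$. By \eqref{eq:reads}, the expected number of such indices is at most $3K/2$.
\end{itemize}
The expected number of removed indices is thus at most $5K/2+Q/16\le Q/2$. Lemma \ref{lem:lb} gives
\[
2\sum_g\E\,\Reg_T(\cH,g)\ge\beta(T/2-0.112\,T-1)\ge\beta T/4.
\]
The average expected regret over the $k$ groups is therefore at least
\[
\frac{\beta T}{8k}\ge\frac{T}{8\sqrt{56Kk\ln T}}.
\]
Since $k\le2\max\{1,10^6K^2/T\}$, this proves part (b). \qed

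\end{document}
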